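\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{A Minimax Optimal Differentially Private Rating Collection Mechanism for Recommender Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender system receives one private report from each of $m$ users. It must recover a rank-$r$ matrix of ratings on $n$ items, a fraction $p$ of which the users have rated. We determine the minimax error up to universal constants, for every privacy level $\epsilon$ of a single entry and every privacy level $B$ of a whole user. A new mechanism attains this error. When $m\ge n$, it lowers the user-level budget needed for a small constant error from order $n\log(e/p)$, as in Zheng (2016), to the optimal order $r\log(e/p)$.
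\end{abstract}

\section{Introduction}

A recommender system predicts the ratings that its users have not given from the few that they have. These data are sensitive. The attack on the Netflix Prize data \cite{NS} showed that a handful of ratings can identify a person, and that the list of rated items is itself revealing. A user who does not trust the service provider should therefore randomize both the values and the positions of her ratings before sending them.

Zheng \cite{Zheng} proposed two mechanisms for this purpose. Each randomizes the $n$ entries of a rating vector separately at privacy level $\epsilon$, so that a user is protected at level $n\epsilon$. The utility theorem of \cite{Zheng} bounds the noise in the collected matrix. If a fraction $p$ of the items is rated, the resulting guarantee on the mean squared error is no better than order $1/(1+pe^{\epsilon})$, however many users and items there are. To make it small, one needs a user-level budget of order at least $n\log(e/p)$.

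The aim of this article is to find the best possible trade-off. We ask for level $\epsilon$ on each entry and, at the same time, level $B$ on the whole vector. Put
\begin{equation}\label{eq:k}
\ell=\min\Big\{\epsilon,\log\frac1p\Big\},\qquad
k=pe^{\ell}\,\min\Big\{pn\min(1,\epsilon^2),\ \frac{B}{1+\ell}\Big\}.
\end{equation}
We prove that the minimax mean squared error for a bounded $m\times n$ matrix of rank $r$, over all such mechanisms and all estimators, has order
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \rho_0^2+\frac{r(m+n)}{mk}\Big\},
\end{equation}
where $\rho_0$ measures the bias of the original ratings. No logarithmic factor is lost, and no relation among the parameters is assumed. Without privacy, $k$ would be $pn$, the mean number of ratings of a user. So a private report is worth $k$ ratings.

Section~\ref{sec:mech} defines the mechanism. Section~\ref{sec:util} states the upper and lower bounds and compares them with \cite{Zheng}. The proofs are in Section~\ref{sec:proof}.

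\subsection*{Related work}

The closest work is \cite{Zheng}. We keep its setting: each user sends one report, missingness is private, and the provider recovers the matrix. Much of the theory of private matrix completion \cite{MM,JTT,Chien,WZK} treats a different problem, in which a trusted party publishes item statistics and each user completes her own row. The input perturbation of Li et al.\ \cite{Li} is local, but it leaves the rated positions in the clear and protects a single value.

In the local model, minimax results are available for low-rank network models under edge privacy \cite{CCN,VH}, with no separate user-level constraint. Zhou et al.\ \cite{Zhou} obtain nearly optimal errors for the mean of sparse vectors, at entry level or at user level. Coordinate-level guarantees that complement a user-level one are studied in \cite{GKMS,ACCFJ}. We know of no earlier matching bounds for the problem of \cite{Zheng}.

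Several of our tools are borrowed. The estimator is the trimmed singular value decomposition of \cite{KMO}, analyzed through \cite{LLV}. Rejection sampling is a known way to modify a local randomizer \cite{BNS,FT}, and a noisy test before release appears in \cite{DL}. The lower bounds use block matrices as in \cite{KLT}, the bound on mutual information by the privacy level as in \cite{DR}, random signs known only to the receiver as in \cite{HLPS}, and the product form of transcripts as in \cite{BGMNW}.

We add two ingredients. The first is a rejection rule that enforces any user-level budget while raising the entry-level parameter by at most $2$. A multiplicative loss would not do, because $k$ can grow like $e^{\epsilon}$. The second is an inequality (Lemma~\ref{lem:key}) which expresses that a report is informative about a rating only as far as it reveals that the rating exists.

\section{Mechanisms}\label{sec:mech}

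We consider the vector $x\in([-1,1]\cup\{?\})^n$ of one user, where $?$ marks a missing rating. The number $p\in(0,1]$ is a public parameter. Privacy will hold for every $x$, whatever its number of ratings. Logarithms are natural, and $c,C$ denote positive universal constants.

\subsection{Differential privacy at two levels}

\begin{defn}
Let $\epsilon\in(0,\infty]$ and $B\in(0,\infty)$. A mechanism $\M$ is \emph{$(\epsilon;B)$-private} if, for every measurable set $S$,
\begin{align*}
\Pr(\M(x)\in S)&\le e^{B}\Pr(\M(x')\in S)&&\text{for all }x,x',\\
\Pr(\M(x)\in S)&\le e^{\epsilon}\Pr(\M(x')\in S)&&\text{for all }x,x'\text{ that differ in one entry}.
\end{align*}
The second condition is void when $\epsilon=\infty$.
\end{defn}

Both conditions are forms of pure differential privacy \cite{DMNS}. The first is the definition used in \cite{Zheng}. In the second, the change may replace a rating with $?$. The two mechanisms of \cite{Zheng} are $(\epsilon;n\epsilon)$-private.

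\subsection{Thinned randomized response}

We first round each rating $x_j$ independently to a sign with mean $x_j$, and we write $0$ for $?$. This gives a vector in $\{-1,0,1\}^n$. Set
\begin{gather*}
\lambda=\min\Big\{\max\Big(\frac{\epsilon}{3},\,\epsilon-2\Big),\ \log\frac2p\Big\},\qquad
\kappa=\min\Big\{1,\frac1\lambda\Big\},\qquad g=e^{-\lambda}(e^\lambda-1)^2,\\
\alpha=\min\Big\{\frac1{e^\lambda+2},\ \frac{\kappa B}{24\,npg}\Big\},\qquad h=\alpha(e^\lambda-1).
\end{gather*}

\begin{defn}
\emph{Thinned randomized response} is the channel $q$ on $\{-1,0,1\}$ given, for $s=\pm1$, by
\[
q(s|s)=\alpha+h,\qquad q(-s|s)=q(s|0)=\alpha,\qquad q(0|s)=1-2\alpha-h,\qquad q(0|0)=1-2\alpha .
\]
For vectors, $q(z|x)=\prod_jq(z_j|x_j)$.
\end{defn}

For $\alpha=1/(e^\lambda+2)$ this is ordinary randomized response on three symbols, as in \cite{Zheng}. A smaller $\alpha$ erases some of its outputs. The worst-case privacy loss on vectors is still $n\lambda$, but the typical loss is much smaller. The next step turns the typical loss into a worst-case guarantee.

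\subsection{Screened response mechanism}

Define
\[
L(x,z)=\log\frac{q(z|x)}{q(z|0)},\qquad
A(t)=\begin{cases}1-\frac12e^{\kappa t},&t\le0,\\[2pt] \frac12e^{-t},&t\ge0.\end{cases}
\]

\begin{defn}
Given the rounded vector $x$, the \emph{screened response mechanism} independently draws a proposal $T\sim q(\cdot|x)$ and a decoy $U\sim q(\cdot|0)$. It outputs $T$ with probability
\[
(1-e^{-B/2})\,A\big(L(x,T)-B/2\big),
\]
and outputs $U$ otherwise. It does not disclose which of the two was sent.
\end{defn}

Thus a proposal that says too much about $x$ is usually replaced with the response of a user who has rated nothing. The mechanism takes $O(n)$ operations, and its output is again a rating vector with missing entries.

\begin{thm}\label{thm:priv}
The screened response mechanism is $(\epsilon;B)$-private.
\end{thm}

\section{Utility}\label{sec:util}

Let $1\le r\le\min(m,n)$ and $\rho_0\in[0,1]$. An \emph{instance} consists of a matrix $\Theta\in[-1,1]^{m\times n}$ of rank at most $r$ and independent random ratings $Y_{ij}\in[-1,1]$ such that
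\begin{equation}\label{eq:bias}
\|\E Y-\Theta\|_F\le\rho_0\sqrt{mn}.
\end{equation}
Let $\omega_{ij}$ be independent Bernoulli$(p)$ variables, independent of $Y$. User $i$ holds the row $X_i$, where $X_{ij}=Y_{ij}$ if $\omega_{ij}=1$ and $X_{ij}={?}$ otherwise. She sends $Z_i=\M_i(X_i)$, using her own random coins. The provider computes an estimate $\hat\Theta$ from $Z=(Z_1,\dots,Z_m)$, with risk
\[
R(\hat\Theta)=\frac1{mn}\,\E\|\hat\Theta-\Theta\|_F^2 .
\]

The noise hypothesis of \cite{Zheng} is that the observed ratings are within $\rho_0$ of $\Theta$ in root mean square. It implies (\ref{eq:bias}) by Jensen's inequality. Our assumption of random sampling takes the place of the restricted isometry property, which \cite{Zheng} uses to pass from a noise bound to recovery. That property cannot hold for all rank-one matrices once an entry is missing, as a matrix supported on that entry shows.

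\begin{defn}
Given the matrix $Z$ of screened responses, the \emph{trimmed estimator} sets to zero all rows and columns of $Z$ with more than $18\alpha(m+n)$ nonzero entries. It divides the result by $ph$, takes a best approximation of rank at most $r$ in Frobenius norm, and clips the entries to $[-1,1]$.
\end{defn}

\begin{thm}\label{thm:upper}
On every instance, the screened response mechanism and the trimmed estimator satisfy
\[
R(\hat\Theta)\le C\min\Big\{1,\ \rho_0^2+\frac{r(m+n)}{mk}\Big\}.
\]
Moreover, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\frac{\|\hat\Theta-\Theta\|_F}{\sqrt{mn}}\le2\rho_0+C\sqrt{\frac{r(m+n)}{\gamma\,mk}} .
\]
\end{thm}

In the converse, the mechanisms are arbitrary. They may differ between users, act on a whole row, and have any output space. They may also depend on a public random seed, provided that they are private for each value of it.

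\begin{thm}\label{thm:lower}
For all $(\epsilon;B)$-private mechanisms $\M_1,\dots,\M_m$ and every estimator, there is an instance on which
\[
R(\hat\Theta)\ge c\min\Big\{1,\ \rho_0^2+\frac{r(m+n)}{mk}\Big\}.
\]
\end{thm}

These two theorems establish (\ref{eq:rate}). The value of a report has three regimes:
\[
k\asymp\begin{cases}
\min\{p^2n\epsilon^2,\ pB\},&\epsilon\le1,\\[2pt]
pe^{\epsilon}\min\{pn,\ B/\epsilon\},&1\le\epsilon\le\log(e/p),\\[2pt]
\min\{pn,\ B/\log(e/p)\},&\epsilon\ge\log(e/p).
\end{cases}
\]

We now compare with \cite[Theorem 3]{Zheng}. That theorem bounds the Frobenius norm $\rho$ of $Z-\Theta$ on the set $\Omega_Z$ of reported entries, and the mean squared error is then bounded by a multiple of $\rho^2/|\Omega_Z|$. Let $\eta$ be the probability that a missing entry is reported as a rating. For both mechanisms of \cite{Zheng} we have $\eta\ge1/(e^\epsilon+1)$, the bound on $\rho^2$ is at least of order $\eta mn$, and $\E|\Omega_Z|\le(p+\eta)mn$. The guarantee is therefore at best of order $1/(1+pe^\epsilon)$. Theorem~\ref{thm:upper} improves on it in three ways.

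\begin{enumerate}
\item At the same privacy levels, that is for $B=n\epsilon$, the error is at most of order
\[
\rho_0^2+\frac{r(m+n)}{pmn\,\min(1,pe^\epsilon)\min(1,\epsilon^2)} .
\]
For any fixed $\epsilon$, $p$ and $r$, the second term tends to zero as $m$ and $n$ grow.
\item The same error is already attained with $B=pn(1+\ell)\min(1,\epsilon^2)$, which is at most $2p\cdot n\epsilon$.
\item Suppose that only the user-level condition is imposed and that $\rho_0=0$. Let $\delta\le c$ and $pn\ge Cr(1+n/m)/\delta$. Then the least budget that permits risk $\delta$ is
\[
B\asymp\frac{r(1+n/m)\log(e/p)}{\delta}.
\]
For $m\ge n$, it depends on the number of items only through $\log(e/p)$.
\end{enumerate}

The third point also shows that the provider cannot recover the matrix when $B$ is a small constant. This is a reason to keep the entry-level guarantee alongside the user-level one.

The instances behind Theorem~\ref{thm:lower} have noisy ratings. Our last result shows that for sparse data exact ratings do not help, and that for $m\le n$ interaction does not help either. By a \emph{protocol} we mean a procedure whose transcript $Z$ has a density $\prod_if_i(z,X_i)$ with respect to a measure that does not depend on $X$. This covers the collection above. It also covers any number of rounds of discrete messages between parties with independent coins. A protocol is $(\epsilon;B)$-private if the map $X_i\mapsto Z$ is so, for each $i$ and all fixed values of the other rows.

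\begin{thm}\label{thm:exact}
Let $p\le1/2$, and consider only instances with $Y=\Theta$.
\begin{enumerate}
\item[(a)] For every $(\epsilon;B)$-private protocol and every estimator, some such instance has $R(\hat\Theta)\ge c\min\{1,rn/(mk)\}$.
\item[(b)] Let $r\ge2$. For all $(\epsilon;B)$-private $\M_1,\dots,\M_m$ and every estimator, some such instance has $R(\hat\Theta)\ge c\min\{1,r(m+n)/(mk)\}$.
\end{enumerate}
\end{thm}

We do not determine the rate of interactive protocols when $m$ is much larger than $n$.

\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:priv}}

\begin{proof}
It suffices to treat rounded vectors. Indeed, the output law is a mixture over roundings, and the roundings of two vectors can be coupled to agree wherever the vectors agree.

Put $b=B/2$ and $\beta=e^{-b}$, and let
\[
f(t)=e^tA(t),\qquad D(x)=\sum_zq(z|x)\big(1-A(L(x,z)-b)\big).
\]
The decoy is sent with probability $\beta+(1-\beta)D(x)$. Hence
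\begin{equation}\label{eq:law}
\frac{\Pr(\M(x)=z)}{q(z|0)}=(1-\beta)e^bf\big(L(x,z)-b\big)+(1-\beta)D(x)+\beta .
\end{equation}
Both $f$ and $D$ take values in $[0,1]$. So the right side lies between $\beta=e^{-b}$ and $(1-\beta)(e^b+1)+\beta=e^b$. This proves the user-level condition.

For the entry-level condition, we first check that $q(z|x)\le e^\lambda q(z|x')$ for single symbols. For $z=\pm1$ this holds because $\alpha+h=\alpha e^\lambda$. For $z=0$ we need $1-2\alpha\le e^\lambda(1-2\alpha-h)$, which is equivalent to $\alpha(e^\lambda+2)\le1$. Therefore, changing one entry of a vector $x$ changes $L(x,z)$ by at most $\lambda$.

The derivative of $\log f$ lies in $[1-\kappa,1]$ for $t<0$ and is zero for $t>0$. So the first term of (\ref{eq:law}) changes by a factor of at most $e^\lambda$. Next,
\[
\log(1-A(t))=\kappa\min(t,0)+\log\big(1-\tfrac12e^{-\max(t,0)}\big).
\]
The last summand is $1$-Lipschitz and takes values in $[-\log2,0]$. A shift of $t$ by at most $\lambda$ thus changes $\log(1-A(t))$ by at most $\kappa\lambda+\min(\lambda,\log2)\le2\min(1,\lambda)$. It follows that each summand of $D(x)$ changes by a factor of at most $e^{\lambda+2\min(1,\lambda)}$. Finally,
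\[
\lambda+2\min(1,\lambda)=\min(3\lambda,\lambda+2)\le\epsilon .
\]
So none of the three nonnegative terms of (\ref{eq:law}) changes by more than a factor $e^\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $N=m+n$ and $d=3\alpha N$. The definition of $\lambda$ gives
\[
\ell-2\le\lambda\le\ell+1,\qquad \min(1,\lambda)\ge\tfrac13\min(1,\epsilon),\qquad \kappa\ge\frac1{1+\ell},\qquad ph\le2\alpha .
\]
We also have $g/(e^\lambda+2)\ge(1-e^{-\lambda})^2/3\ge\min(1,\lambda)^2/12$. Consequently
\begin{equation}\label{eq:snr}
\frac{np^2h^2}{\alpha}=pe^\lambda\min\Big\{\frac{npg}{e^\lambda+2},\ \frac{\kappa B}{24}\Big\}\ge ck .
\end{equation}
The left side is at most $4n\alpha$. Together with $pe^\ell\le1$, this gives
\begin{equation}\label{eq:large}
d\ge ck,\qquad N\ge k,\qquad \kappa B\ge k .
\end{equation}

\begin{lem}\label{lem:decoy}
On every instance, each user sends the decoy with probability at most $8/k$.
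\end{lem}

\begin{proof}
For single symbols, let $\psi=\sum_zq(z|1)\big(q(z|1)/q(z|0)\big)^\kappa$. If $\lambda\le1$, then $\kappa=1$. Since $\alpha\le1/3$,
\[
\psi-1=\frac{h^2}{\alpha}+\frac{h^2}{1-2\alpha}\le2e^\lambda\alpha g\le6\alpha g .
\]
If $\lambda>1$, then $\kappa\lambda=1$, and the likelihood ratio exceeds one only at $z=1$. So again $\psi-1\le(e-1)\alpha e^\lambda\le6\alpha g$.

The entries of the rounded row $x$ are independent, and each is nonzero with probability $p$. By the symmetry between the two signs,
\[
\E e^{\kappa L(x,T)}=(1+p(\psi-1))^n\le e^{6np\alpha g}\le e^{\kappa B/4}.
\]
We have $1-A(t)\le e^{\kappa t}$ for all $t$. The probability of a decoy is therefore at most
\[
e^{-B/2}+e^{-\kappa B/2}\,\E e^{\kappa L(x,T)}\le2e^{-\kappa B/4}\le8/k .\qedhere
\]
\end{proof}

We use the following Chernoff bound. If $S$ is a sum of independent Bernoulli variables and $\E S\le\mu$, then
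\begin{equation}\label{eq:chernoff}
\Pr(S>3\mu)\le e^{(e-1)\mu-3\mu}\le e^{-\mu}.
\end{equation}
Write $\|\cdot\|$ for the spectral norm, and $F_{I\times J}$ for the matrix $F$ with its entries outside $I\times J$ set to zero.

\begin{lem}\label{lem:graph}
Let $F$ be an $m\times n$ matrix of independent Bernoulli variables with means at most $d/N$. With probability at least $1-1/N-1/d$, we have $\|(F-\E F)_{I\times J}\|\le C\sqrt d$ simultaneously for all $I,J$ such that $F_{I\times J}$ has at most $6d$ ones in each row and column.
\end{lem}

\begin{proof}
We apply \cite[Theorem 2.1]{LLV}, which concerns a graph on $N$ vertices with independent edges of probabilities at most $d/N$. It provides an event of probability at least $1-1/N$ on which the following holds. Choose any set of at most $10N/d$ vertices, reduce the weights of the edges incident to them in any way, and let $d'$ be the resulting maximal degree. Then the new adjacency matrix is within $C(\sqrt d+\sqrt{d'})$, in spectral norm, of the expectation of the original one.

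View $F$ as a bipartite graph, and call a vertex heavy if its degree exceeds $3d$. By (\ref{eq:chernoff}) and Markov's inequality, there are more than $10N/d$ heavy vertices with probability at most $de^{-d}/10\le1/d$. Given $I$ and $J$, delete the edges outside $I\times J$ that touch a heavy vertex. All degrees are now at most $6d$, and the block $I\times J$ is unchanged. The claim follows because passing to a submatrix cannot increase the spectral norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T$ and $U$ now denote the $m\times n$ matrices of all proposals and all decoys, whether sent or not. Their entries are independent, $\E T=ph\,\E Y$ and $\E U=0$. Each entry takes each of the values $\pm1$ with probability at most $\alpha+ph\le d/N$. Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:graph} holds for the positive and negative parts of both $T$ and $U$. By (\ref{eq:large}), $\Pr(\mathcal E^c)\le C/k$.

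Let $I$ and $J$ be the sets of untrimmed rows and columns, and let $G$ be the set of users who sent their proposal. We have $|Z_{ij}|\le|T_{ij}|+|U_{ij}|$, and the right side has mean at most $6\alpha=2d/N$. The trimming threshold is $6d$. So by (\ref{eq:chernoff}), a given row or column is trimmed with probability at most $e^{-2d}$. Put $\bar\Theta=\Theta_{(I\cap G)\times J}$, which has rank at most $r$. By Lemma~\ref{lem:decoy},
\begin{equation}\label{eq:lost}
\frac1{mn}\E\|\bar\Theta-\Theta\|_F^2\le\frac8k+2e^{-2d}\le\frac Ck .
\end{equation}

The matrix $V=Z_{I\times J}/(ph)$ decomposes as
\[
V=\bar\Theta+(\E Y-\Theta)_{(I\cap G)\times J}+W,\qquad
W=\frac{(T-\E T)_{(I\cap G)\times J}+U_{(I\setminus G)\times J}}{ph}.
\]
Both $T_{(I\cap G)\times J}$ and $U_{(I\setminus G)\times J}$ are blocks of $Z_{I\times J}$, so they have at most $6d$ nonzero entries in each row and column. Lemma~\ref{lem:graph} is uniform over blocks, so the dependence of $I,J,G$ on the data does no harm. On $\mathcal E$ we obtain, using (\ref{eq:snr}),
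\[
\|W\|^2\le\frac{Cd}{p^2h^2}\le\frac{CNn}{k}.
\]

Let $V_r$ be the rank-$r$ approximation of $V$. Expanding $\|V_r-V\|_F^2\le\|\bar\Theta-V\|_F^2$, and using that $V_r-\bar\Theta$ has rank at most $2r$, we get
\[
\|V_r-\bar\Theta\|_F^2\le2\langle V_r-\bar\Theta,V-\bar\Theta\rangle
\le2\|V_r-\bar\Theta\|_F\big(\rho_0\sqrt{mn}+\sqrt{2r}\,\|W\|\big).
\]
Clipping does not increase the distance to $\Theta$. Hence, on $\mathcal E$,
\[
\|\hat\Theta-\Theta\|_F\le2\rho_0\sqrt{mn}+C\sqrt{rNn/k}+\|\bar\Theta-\Theta\|_F .
\]
We always have $\|\hat\Theta-\Theta\|_F^2\le4mn$. With (\ref{eq:lost}) and $\Pr(\mathcal E^c)\le C/k$, this yields
\[
\E\Big(\frac{\|\hat\Theta-\Theta\|_F}{\sqrt{mn}}-2\rho_0\Big)_+^2\le\frac{CrN}{mk}.
\]
The bound on the risk follows, and Markov's inequality gives the bound in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Our priors will not depend on the mechanisms, so we may fix the public seed. We begin with one user and one $(\epsilon;B)$-private mechanism. For $y\in[-1,1]^n$, let $P_y$ be the law of the report when each $y_j$ is present independently with probability $p$. Let $P_y^{(j)}$ be this law conditioned on entry $j$ being missing. Note that $P_y^{(j)}$ does not depend on $y_j$.

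\begin{lem}\label{lem:key}
If $p\le1/2$, then for every $y$,
\[
\sum_{j=1}^n\chi^2\big(P_y^{(j)}\,\big\|\,P_y\big)\le32k .
\]
\end{lem}

\begin{proof}
Let $\omega_j$ indicate that entry $j$ is present, let $Z$ be the report, and put $a_j=\Pr(\omega_j=1\mid Z)$. By Bayes' rule, $dP_y^{(j)}/dP_y=(1-a_j)/(1-p)$. The $j$-th divergence is thus $\E(a_j-p)^2/(1-p)^2$, and it suffices to show that $\sum_j\E(a_j-p)^2\le8k$.

By entry-level privacy, the laws of $Z$ given $\omega_j=1$ and given $\omega_j=0$ are within a factor $e^\epsilon$ of each other. Hence
\[
pe^{-\epsilon}\le a_j\le\min(1,pe^\epsilon)=pe^\ell .
\]
Since $\E a_j=p$, we get $\E(a_j-p)^2\le\E a_j^2\le p^2e^\ell$. If $\epsilon\le1$, we also have $|a_j-p|\le2p\epsilon$. In all cases,
\begin{equation}\label{eq:first}
\sum_j\E(a_j-p)^2\le4np^2e^\ell\min(1,\epsilon^2).
\end{equation}

By user-level privacy, the law of $Z$ given $\omega$ has density at most $e^B$ with respect to $P_y$. So the mutual information $I(\omega;Z)$ is at most $B$. Write $\kl$ for the binary relative entropy. As the $\omega_j$ are independent,
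\[
\sum_j\E\,\kl(a_j,p)=\sum_jI(\omega_j;Z)\le I(\omega;Z)\le B .
\]
Let $\phi(t)=t\log t-t+1$. Since $(1-a)\log\frac{1-a}{1-p}\ge p-a$, we have $\kl(a,p)\ge p\,\phi(a/p)$. By Taylor's formula,
\[
\frac{\phi(t)}{(t-1)^2}=\int_0^1\frac{1-s}{1+s(t-1)}\,ds ,
\]
which decreases in $t$. For $0\le t\le t_0:=e^{\ell+2}$, this ratio is therefore at least $\phi(t_0)/t_0^2\ge(1+\ell)e^{-\ell-2}$. Taking $t=a_j/p$ gives
\begin{equation}\label{eq:second}
\sum_j\E(a_j-p)^2\le\frac{pe^{\ell+2}}{1+\ell}\sum_j\E\,\kl(a_j,p)\le e^2\,pe^\ell\,\frac{B}{1+\ell}.
\end{equation}
The smaller of the bounds (\ref{eq:first}) and (\ref{eq:second}) is at most $8k$.
\end{proof}

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\TV^2\le H^2\le\chi^2$. For $y\in\{\pm1\}^n$, let $y^j$ be $y$ with its $j$-th sign reversed. We have $P_y^{(j)}=P_{y^j}^{(j)}$. The triangle inequality and Lemma~\ref{lem:key} then give, for uniform $y$ and $p\le1/2$,
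\begin{equation}\label{eq:influence}
\sum_j\E_yH^2(P_y,P_{y^j})\le4\sum_j\E_y\chi^2\big(P_y^{(j)}\,\big\|\,P_y\big)\le128k .
\end{equation}

\begin{lem}\label{lem:info}
Let $p\in(0,1]$ and $\tau\in[0,1]$. Let $w$ be uniform on $\{\pm1\}^n$. Given $w$, let $y$ have independent entries in $\{\pm1\}$ with means $\tau w_j$, and let $Z\sim P_y$. Then $I(w;Z)\le64\tau^2k$.
\end{lem}

\begin{proof}
We use two classical inequalities on the uniform cube. The logarithmic Sobolev inequality \cite{Gross} states that every $F\ge0$ satisfies
\[
\E F\log F-\E F\,\log\E F\le\frac12\sum_j\E\Big(\sqrt{F(y)}-\sqrt{F(y^j)}\Big)^2 .
\]
The strong data processing inequality for a product of binary symmetric channels \cite{AG} states that $I(w;Z)\le\tau^2I(y;Z)$ for every Markov chain $w\to y\to Z$ with $(w,y)$ as above. It is thus enough to prove $I(y;Z)\le64k$.

The vector $y$ is uniform. Let $\nu=\E_yP_y$. Apply the first inequality to $F(y)=\frac{dP_y}{d\nu}(z)$ and integrate over $z\sim\nu$. This gives
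\[
I(y;Z)\le\frac12\sum_j\E_yH^2(P_y,P_{y^j}).
\]
For $p\le1/2$ we conclude by (\ref{eq:influence}). For $p>1/2$, entry-level privacy gives $H^2(P_y,P_{y^j})\le2\min(1,\epsilon^2)$, and user-level privacy gives $I(y;Z)\le B$. So $I(y;Z)\le\min\{n\min(1,\epsilon^2),B\}\le4k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The ratings $Y=0$ form an instance with each of the two constant matrices $\Theta_{ij}=\pm\rho_0$. On one of these instances, the risk is at least $\rho_0^2$.

For the other term, put $K=r\max(m,n)$ and $\tau^2=\min\{1,K/(512mk)\}$. Draw $K$ independent uniform signs $u$, and an independent uniform vector $v\in\{\pm1\}^n$. There are two cases.

i) If $m\ge n$, split the items into $r$ blocks of size at least $\lfloor n/r\rfloor$. Set $\Theta_{ij}=\tau u_{il}v_j$ when item $j$ is in block $l$.

ii) If $m<n$, split the users into $r$ blocks of size at least $\lfloor m/r\rfloor$. Set $\Theta_{ij}=\tau u_{lj}v_j$ when user $i$ is in block $l$.

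In both cases $\Theta$ has rank at most $r$, each row of $\Theta/\tau$ is uniform on the cube, and each sign of $u$ governs at least $mn/(2K)$ entries. Let $Y_{ij}\in\{\pm1\}$ have mean $\Theta_{ij}$. Given $\Theta$, the reports are independent and the law of $Z_i$ depends only on $\Theta_i$. Index the signs of $u$ by $s=1,\dots,K$. By Lemma~\ref{lem:info},
\[
\sum_{s}I(u_s;Z\mid v)\le I(u;Z\mid v)\le I(\Theta;Z)\le\sum_iI(\Theta_i;Z_i)\le64m\tau^2k\le\frac K8 .
\]
Let $\mu_s=\E[u_s\mid Z,v]$. Pinsker's inequality gives $\E\mu_s^2\le2I(u_s;Z\mid v)$, so $\sum_s\E\mu_s^2\le K/4$. Even an estimator that knows $v$ has mean squared error at least $\tau^2(1-\E\mu_s^2)$ on each entry governed by $u_s$. The average risk is therefore at least
\[
\frac{\tau^2}{2K}\sum_s(1-\E\mu_s^2)\ge\frac{3\tau^2}{8}\ge c\min\Big\{1,\frac{r(m+n)}{mk}\Big\}.
\]
The larger of our two lower bounds proves the theorem.
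\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
We use Assouad's argument. Suppose that each of $K$ independent uniform signs multiplies its own set of $t$ entries of $\Theta$, all of absolute value one. Consider the total variation distance between the laws of $Z$ before and after one sign is reversed. If its average over the prior and over the choice of the sign is at most $1/2$, then
\begin{equation}\label{eq:assouad}
\E\|\hat\Theta-\Theta\|_F^2\ge Kt/2 .
\end{equation}
Indeed, $(a-1)^2+(a+1)^2\ge2$ for all real $a$, and $\int\min(dP,dQ)=1-\TV(P,Q)$. When $t=1$ the hypothesis always holds, because the one changed entry is observed with probability $p\le1/2$.

\medskip
\emph{Part (a).} Let $t=\max\{1,\lfloor\min(m/r,\,n/(5000k))\rfloor\}$, and choose disjoint groups $G_1,\dots,G_r$ of $t$ users. Put $\Theta_{ij}=u_{lj}$ for $i\in G_l$, where the $u_{lj}$ are independent uniform signs, and let the other rows be zero. With $K=rn$, (\ref{eq:assouad}) gives a risk of at least $rt/(2m)\ge c\min\{1,rn/(mk)\}$. It remains to check the hypothesis of (\ref{eq:assouad}) when $2\le t\le n/(5000k)$.

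Fix $\Theta$ and a group $G=G_l$. Let $P$ be the law of the transcript, and define $\xi_{ij}$ by
\[
1+\xi_{ij}=\frac{\Pr(\omega_{ij}=0\mid Z)}{1-p}.
\]
After averaging over the other rows, the map $X_i\mapsto Z$ is still $(\epsilon;B)$-private. So Lemma~\ref{lem:key} gives $\sum_j\E\xi_{ij}^2\le32k$ for every $i$.

By the product form of the protocol, the rows of $\omega$ are independent given $Z$. Hence, for any $S\subseteq G$, the law of $Z$ conditioned on $\omega_{ij}=0$ for all $i\in S$ has density $\prod_{i\in S}(1+\xi_{ij})$ with respect to $P$. These densities integrate to one. Taking $|S|=1$ and $|S|=2$ shows that, for fixed $j$, the variables $\xi_{ij}$ are centered and pairwise orthogonal.

For any numbers $\xi_i\ge-1$,
\[
\Big(1-\prod_i(1+\xi_i)\Big)_+\le\Big|\sum_i\xi_i\Big|+2\Big(\sum_i\xi_i^2\Big)^{1/2}.
\]
This is clear if $\sum_i\xi_i^2\ge1/4$. Otherwise $\log(1+\xi_i)\ge\xi_i-\xi_i^2$ for all $i$, so the product is at least $1+\sum_i\xi_i-\sum_i\xi_i^2$, and the inequality follows. Let $P^{G,j}$ be the conditional law for $S=G$. By orthogonality and the Cauchy--Schwarz inequality,
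\[
\frac1n\sum_j\TV(P,P^{G,j})\le\frac3n\sum_j\Big(\sum_{i\in G}\E\xi_{ij}^2\Big)^{1/2}\le3\sqrt{\frac{32kt}{n}} .
\]
The law $P^{G,j}$ does not depend on $u_{lj}$. By the triangle inequality, the average distance in the hypothesis of (\ref{eq:assouad}) is at most $6\sqrt{32kt/n}\le1/2$.

\medskip
\emph{Part (b).} In view of part (a), it suffices to prove the lower bound $c\min\{1,r/k\}$. Let $t=\max\{1,\lfloor\min(n/(r-1),\,n/(512k))\rfloor\}$. Independently, draw uniformly random disjoint sets $S_1,\dots,S_{r-1}$ of $t$ items, a uniform vector $v\in\{\pm1\}^n$, and uniform signs $u_{il}$. Put $\Theta_{ij}=u_{il}v_j$ for $j\in S_l$, and $\Theta_{ij}=v_j$ for the remaining items. This matrix has rank at most $r$. With $K=m(r-1)$, (\ref{eq:assouad}) gives a risk of at least $(r-1)t/(2n)\ge c\min\{1,r/k\}$. It remains to check the hypothesis when $2\le t\le n/(512k)$.

Reversing $u_{il}$ changes only the law of $Z_i$, from $P_y$ to $P_{y^S}$. Here $y=\Theta_i$, $S=S_l$, and $y^S$ is $y$ with the signs in $S$ reversed. Because $v$ is uniform, $y$ is uniform and independent of $S$. With $\nu=\E_yP_y$, expand the $L^2(\nu)$-valued function $y\mapsto\sqrt{dP_y/d\nu}$ in the Walsh basis, as $\sum_{J}\Phi_J\prod_{j\in J}y_j$. We have $\Pr(|J\cap S|\text{ is odd})\le|J|t/n$. Parseval's identity and (\ref{eq:influence}) give
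\begin{align*}
\E H^2(P_y,P_{y^S})&=4\sum_J\Pr(|J\cap S|\text{ is odd})\,\|\Phi_J\|_{L^2(\nu)}^2
\le\frac{4t}{n}\sum_J|J|\,\|\Phi_J\|_{L^2(\nu)}^2\\
&=\frac tn\sum_j\E_yH^2(P_y,P_{y^j})\le\frac{128kt}{n}\le\frac14 .
\end{align*}
Since $\TV\le H$, the average total variation distance is at most $1/2$.
\end{proof}

\end{document}
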